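# Perfect Data Deletion for Linear Models with Noisy SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Wang and Cheng (2024) asked for a training point whose deletion leaves the distribution of the model unchanged after one step of noisy SGD. We show that a deletion rule that sees the training noise can achieve exact equality in distribution after any number of steps $T$. For every dataset, it keeps at most $\sqrt{2/\pi}\,G\sqrt T/\sigma$ points in expectation, where $G$ is the average gradient norm and $\sigma$ is the noise level. The bound depends on neither the sample size nor the dimension. The retained points receive positive weights for logistic regression and other monotone losses, and new labels for linear regression. The bound is optimal, including its constant. By contrast, a fixed subset can require nearly $G^2T/\sigma^2$ points even for approximate equality. Without weights or new labels, we determine the optimal size for exact equality after one step, and obtain a size nearly linear in $1/\sigma$ for approximate equality of the entire trajectory.

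## 1 INTRODUCTION

Data pruning replaces a training set by a subset that should lead to the same model. When training is randomized, "the same model" naturally means the same distribution of model weights.

Xia, Wang and Cheng (2024) made this the goal of their *perfect deleted point* problem. They considered one point, one step of noisy gradient descent and the squared loss. They left the whole training process and more general tasks for future work. The full question is:

> *How much of a dataset can be deleted without changing the distribution of the trained model at all?*

If the subset is chosen independently of the noise, the answer can be "nothing". The noise, however, can be drawn before training begins. We show that a rule that reads it can keep a number of points proportional to the signal-to-noise ratio of the run. The noise itself is never altered.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the algorithm and the theorems. Section 5 discusses training loss and privacy, and Section 6 states what remains open. The longer proofs are in the appendices.

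**Our Contributions:**

1. We give an exactly perfect deletion rule for the whole training process of linear models (Theorem 1). It allows minibatches and needs no convexity. With weight decay, its size is bounded independently of $T$.
2. We prove a lower bound with the same constant (Theorem 2), and show that access to the noise is necessary (Theorem 3).
3. For deletion without weights or new labels, we find the optimal size for one step (Theorem 4). We also prove a dimension-free bound for the entire trajectory of smooth losses (Theorem 5).

## 2 RELATED LITERATURE

**Noisy gradient descent.** Gaussian gradient noise is the basis of private training (Abadi et al., 2016). Feldman et al. (2018) showed that, for contractive updates, a point is hidden by the noise added after it is used. Our construction also draws on future noise, but needs no contraction. Ullah et al. (2021) used reflection couplings of the noise for exact unlearning. Their target is the law of training on the smaller dataset. Ours is the law of training on the original one.

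**Data deletion.** Carathéodory's theorem matches a mean of gradients exactly with $d+1$ weighted points. Maurey's sampling argument (Pisier, 1981) matches it within the noise level with order $G^2/\sigma^2$ points. Thinning by repeated halving achieves order $\sqrt d\,G/\sigma$ (Dwivedi and Mackey, 2024; Carrell et al., 2025). These bounds either depend on the dimension or are approximate and quadratic in $1/\sigma$.

For many steps, Inane et al. (2026) select a subset by minimizing the gradient mismatch accumulated along a Langevin run. Thudi et al. (2022) replace minibatches to imitate a recorded run. Solving for new labels is a standard device in dataset distillation (Nguyen et al., 2021).

The idea of making discrete choices while keeping a Gaussian vector exactly Gaussian comes from the vector balancing walk of Liu, Sah and Sawhney (2022); see also Aden-Ali (2026). There the vectors are fixed independently of the Gaussian. In training they depend on it, which is the main obstacle here.

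**Membership inference attack.** Following Yeom et al. (2018), we measure a change of distribution by the advantage of the best test.

**Definition 1** (Advantage). The advantage between laws $P$ and $Q$ is their total variation distance, $\sup_E|P(E)-Q(E)|$.

Let $\Phi$ be the standard normal distribution function. For Gaussians whose means are $a$ standard deviations apart, the best level-$\alpha$ test has advantage $1-\alpha-\Phi(\Phi^{-1}(1-\alpha)-a)$. This vanishes only at $a=0$. Lemma 3 of Xia et al. locates the zero elsewhere because its proof exchanges power and Type II error, so we do not use that criterion.

We need two known couplings. The first is the discrete form of reflection coupling (Lindvall and Rogers, 1986; Bou-Rabee et al., 2020).

**Lemma 1** (Reflection). *Let $N\sim\mathcal N(0,VI)$ have density $p$, and fix $b\ne0$. With probability $\min\{1,p(N-b)/p(N)\}$, put $J=0$. Otherwise put $J=1-2\langle N,b\rangle/\|b\|^2$. Then $J\ge0$, the vector $N'=N-b+Jb$ has law $\mathcal N(0,VI)$, and*

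$$\Pr[J>0]=2\Phi\Big(\frac{\|b\|}{2\sqrt V}\Big)-1\le\frac{\|b\|}{\sqrt{2\pi V}}.$$

*Proof.* The first case contributes density $\min\{p(y),p(y+b)\}$ to $N'$. The second requires $\langle N,b\rangle<\|b\|^2/2$, so $J>0$. In that case $N'$ is the reflection of $N$ in $b^\perp$, which contributes $(p(y)-p(y+b))_+$. The contributions sum to $p(y)$, and the second integrates to the stated probability. ∎

**Lemma 2** (Liu, Sah and Sawhney, 2022, Lemmas 2.2–2.3). *For $s\ge1/2$, there is a Markov kernel on $\mathbb R$ with steps in $\{-1,0,1\}$ that preserves $\mathcal N(0,s^2)$. At every point, it takes step $0$ with probability at most $e^{-s^2}$.*

## 3 PROBLEM SETUP

### 3.1 Perfect deleted set problem

Let $D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$, and let $\ell_i$ be the loss of point $i$. From a fixed $w_0$, the *original run* is

$$w_{t+1}=rw_t-\gamma\Big(\sum_{i=1}^n q_{i,t}\nabla\ell_i(w_t)+\eta_t\Big),\qquad 0\le t<T. \tag{1}$$

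The $\eta_t\sim\mathcal N(0,\sigma^2I)$ are independent. The factor $r=1-\gamma\lambda\in(0,1]$ represents weight decay. A full batch has $q_{i,t}=1/n$, and a minibatch $B_t$ has $q_{i,t}=\mathbf 1\{i\in B_t\}/|B_t|$.

A *deletion rule* sees $D$ and $(\eta_t)$, may toss private coins, and returns a retained set $S\subseteq[n]$. The *retained run* starts at $w_0$ and uses all of $S$ at each step, with the same noise:

$$w^S_{t+1}=rw^S_t-\gamma\Big(\sum_{i\in S}u_i\nabla\ell_i(w^S_t)+\eta_t\Big). \tag{2}$$

We distinguish three kinds of rule.

- A **plain** rule uses $u_i=1/|S|$ and the original labels.
- A **reweighting** rule keeps the labels and chooses weights $u_i>0$, which need not sum to one.
- A **relabeling** rule uses $u_i=1/|S|$ and chooses new labels on $S$.

Weights and labels stay fixed throughout training.

**Definition 2** (Perfect rule). The advantage of a rule is the advantage between the laws of $w_T^S$ and $w_T$. The rule is *perfect* if these laws are equal.

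The tester therefore knows the dataset and the rule, but observes only the model.

### 3.2 Assumptions

1. The model is linear: $\nabla\ell_i(w)=\varphi_i(\langle x_i,w\rangle)x_i$, with $\varphi_i$ continuous. This allows per-example clipping. The squared loss has $\varphi_i(s)=s-y_i$.
2. The batch schedule $(q_{i,t})$ is nonnegative and independent of the noise.
3. For every $t<T$, the original run satisfies $\mathbb E\sum_iq_{i,t}\|\nabla\ell_i(w_t)\|\le G$.

We call the loss *monotone* if no $\varphi_i$ ever vanishes. Examples are the logistic, probit, exponential and sigmoid losses, with or without clipping.

## 4 KEY THEORETICAL RESULTS

### 4.1 Notations

Put

$$\rho_t=r^{T-1-t},\qquad s_t=\gamma\sigma\rho_t,\qquad V_t=\sum_{k=t}^{T-1}s_k^2,\qquad V_T=0.$$

Thus $V_t$ is the variance of the noise still to come at step $t$. Training on the empty set produces

$$w^\varnothing=r^Tw_0-\gamma\sum_t\rho_t\eta_t .$$

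Define

$$\kappa=\sum_{k=0}^{T-1}\frac{r^k}{\sqrt{1+r^2+\dots+r^{2k}}},\qquad \Lambda=\frac G\sigma\sqrt{\min\Big\{T,\frac5{\gamma\lambda}\Big\}}.$$

We call $\Lambda$ the *signal-to-noise ratio* of the run. Without weight decay, $\kappa=\sum_{k=1}^Tk^{-1/2}$ and $\Lambda=G\sqrt T/\sigma$.

### 4.2 Strategy to find the perfect deleted set

The rule simulates the original run once. It maintains a vector $N$, the total noise that the simulation has yet to use. Initially $N$ is the total of the real noise.

Each gradient contribution $b$ is subtracted from $N$, so that it has no effect on the endpoint. To keep $N$ Gaussian, Lemma 1 occasionally requires a reflection instead. Only points that cause a reflection are retained.

**Algorithm 1: Find Perfect Deleted Set**

1. Draw a batch schedule. Set $N=-\gamma\sum_t\rho_t\eta_t$, $\hat w_0=w_0$ and $\alpha_1=\dots=\alpha_n=0$.
2. For $t=0,\dots,T-1$:
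   - For each $i$, let $c_{i,t}=-\gamma\rho_tq_{i,t}\varphi_i(\langle x_i,\hat w_t\rangle)$. If $b=c_{i,t}x_i\neq0$, apply Lemma 1 with variance $V_t$. Replace $N$ by $N'$ and add $Jc_{i,t}$ to $\alpha_i$.
   - Draw $\xi_t\sim\mathcal N\big(\tfrac{s_t^2}{V_t}N,\tfrac{s_t^2V_{t+1}}{V_t}I\big)$ and subtract it from $N$.
   - Compute $\hat w_{t+1}$ by (1), using the noise $\hat\eta_t=-\xi_t/(\gamma\rho_t)$.
3. Return $\alpha$ and $S=\{i:\alpha_i\ne0\}$.

The algorithm uses $O(d)$ operations per gradient, the same order as one training run.

**Lemma 3** (Exact sparse representation). *The vector $w^\varnothing+\sum_{i\in S}\alpha_ix_i$ has the same law as $w_T$. For each $i$,*

$$\Pr[i\in S]\le\sum_{t=0}^{T-1}\frac{\gamma\rho_t\,\mathbb E\big[q_{i,t}\|\nabla\ell_i(w_t)\|\big]}{\sqrt{2\pi V_t}}. \tag{3}$$

*Proof.* See Appendix A.1.

It remains to make training on $S$ end at this vector.

**Lemma 4** (Reaching the endpoint). *Fix the noise and the output of Algorithm 1. The retained run ends exactly at $w^\varnothing+\sum_{i\in S}\alpha_ix_i$:*

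*(a) for suitable positive weights, if the loss is monotone or $T=1$;*

*(b) for suitable labels, if the loss is the squared loss and $\gamma\|x_i\|^2\le1$ for all $i$.*

*Proof.* See Appendix A.2.

**Theorem 1** (Perfect deletion). *For every dataset, there is a perfect reweighting rule in case (a) of Lemma 4, and a perfect relabeling rule in case (b), such that*

$$\mathbb E|S|\le\frac{\kappa\,G}{\sqrt{2\pi}\,\sigma}\le\sqrt{\frac2\pi}\,\Lambda .$$

*Proof.* Lemmas 3 and 4 show that the rule is perfect. Summing (3) over $i$ gives the first inequality.

By the AM–GM inequality, $\sum_{j\le k}r^{2j}\ge(k+1)r^k$. Hence $\kappa\le\sum_{k<T}r^{k/2}/\sqrt{k+1}\le2\sqrt T$. If $\lambda>0$, the same sum is at most

$$e^{\gamma\lambda/2}\int_0^\infty e^{-\gamma\lambda x/2}x^{-1/2}\,dx\le\sqrt{\frac{2\pi e}{\gamma\lambda}}\le2\sqrt{\frac5{\gamma\lambda}}.\qquad∎$$

### 4.3 Optimality

The next two theorems hold even for rules that change both weights and labels.

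**Theorem 2** (The constant is optimal). *Fix $T,\gamma,\lambda,\sigma,G$ and $\varepsilon>0$. There are a dataset, a monotone loss and a batch schedule satisfying Section 3.2 for which every perfect rule has*

$$\mathbb E|S|\ge(1-\varepsilon)\frac{\kappa\,G}{\sqrt{2\pi}\,\sigma}.$$

*Proof.* See Appendix A.3.

That example uses a nonconvex loss. For the usual convex losses, Theorem 1 is still optimal within a factor of two, and allowing a small advantage hardly helps.

**Theorem 3** (Linear and logistic regression). *Take $x_i=e_i\in\mathbb R^n$, $y_i=1$, $w_0=0$, $\lambda=0$, full batches, and the squared or logistic loss. Use the least admissible $G$. Fix $T$ and $\gamma\le1$, and let $\sigma\to0$ with $n\sigma\to\infty$ and $n\sigma^2\to0$.*

*(a) Every rule with advantage at most $\varepsilon$ has $\mathbb E|S|\ge(1-\varepsilon-o(1))\Lambda/\sqrt{2\pi}$.*

*(b) If $S$ is a fixed set of at most $n/2$ points, the advantage tends to $1$.*

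*(c) If a perfect rule chooses $S$ independently of the noise, then $S=[n]$ almost surely.*

*Proof.* See Appendix A.4.

In (b), $n$ can be as large as $\Lambda^{2-o(1)}$. So Theorem 1 obtains advantage zero with almost quadratically fewer points than a fixed subset needs to keep the advantage away from one.

### 4.4 Deletion without weights or new labels

Here we use full batches and $\lambda=0$. The model need not be linear. We assume $\mathbb E\|\nabla\ell_i(w_t)\|\le G$ for each $i$ and $t<T$, and that $n/m\ge2$ is a power of two.

**Theorem 4** (One step). *Let $T=1$. If $m\ge2\Lambda$, there is a perfect plain rule with*

$$\Pr[|S|=m]\ge1-2m\,e^{-m^2/(2\Lambda^2)}.$$

*Conversely, for every $m$, there is a linear regression dataset on which every perfect plain rule has*

$$\Pr[|S|=m]\le2\exp\big(-m\,e^{-4\pi^2m^2/\Lambda^2}\big).$$

*Proof.* See Appendix B.1.

In the one-step model of Xia et al., the threshold for exact deletion is therefore $m=\Theta(\Lambda\sqrt{\log\Lambda})$ as $\Lambda\to\infty$.

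**Theorem 5** (Entire trajectory). *Suppose the $\ell_i$ are convex and $C^2$, with $\|\nabla^2\ell_i\|_F\le\beta$ and $0<\gamma\beta\le2$. Put $\tau=\gamma\beta T$ and $L=2\ln(2n)$. If $m\ge4\Lambda\sqrt L$, there is a plain rule with $|S|=m$ for which the advantage between $(w_t^S)_{t\le T}$ and $(w_t)_{t\le T}$ is at most*

$$\frac{7\tau\Lambda L}{m}+2\tau\sqrt{\frac Lm}+\frac1n .$$

*Without convexity, the same holds with $\tau=\gamma\beta T(1+\gamma\beta)^T$.*

*Proof.* See Appendix B.2.

For linear regression, $\beta=\max_i\|x_i\|^2$. With the other parameters and the target advantage fixed, $O(\sigma^{-1}\log n)$ unmodified points suffice as $\sigma\to0$, in every dimension. Theorem 3(a) shows that this is optimal up to the logarithm.

## 5 MAIN INSIGHTS

### 5.1 Training loss after perfect deletion

Every function of the model keeps its distribution under a perfect rule. This includes the loss on the deleted points, the test error and the predictions on any input.

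The proof of Lemma 3 uses linearity only to combine the gradients of one point across steps. For any architecture, the trained weights are therefore equal in law to $w^\varnothing$ minus a positive combination of per-example gradients from the simulated run. The expected number of terms is at most $\sqrt{2/\pi}\,\Lambda$.

### 5.2 Relation to the privacy budget

For one full-batch step, let $a_i=\|\nabla\ell_i(w_0)\|/(n\sigma)$. By Lemma 1,

$$\Pr[i\in S]=2\Phi(a_i/2)-1.$$

This is exactly the best advantage for testing whether the gradient of point $i$ was included. Each point is thus kept with probability equal to its membership advantage, and all the others are deleted together without changing the law.

For $T$ steps with gradients clipped at $C$ and $\mathbb Eq_{i,t}=1/n$, inequality (3) gives

$$\Pr[i\in S]\le\sqrt{2/\pi}\,\mu,\qquad \mu=\frac{C\sqrt T}{n\sigma}.$$

For full batches, $\mu$ is the Gaussian differential privacy parameter for zeroing one point's gradients (Dong et al., 2022). At $\mu=1/4$, logistic regression can lose 80% of its data in expectation, whatever $n$ and $d$ are.

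Every privacy guarantee for releasing $w_T$ also holds for $w_T^S$, provided the noise and the rule's choices stay secret. Deleted points do influence those choices, so perfect deletion does not satisfy a request to be forgotten.

## 6 CONCLUSION

For linear models with monotone losses, exactly $\kappa G/(\sqrt{2\pi}\sigma)$ points are needed, in expectation and in the worst case, to reproduce the law of noisy SGD. The same number suffices for linear regression with relabeling.

Three limitations remain. Algorithm 1 costs one training run, so it reduces the data retained rather than the total computation. The labels in Lemma 4 solve a linear system, but for $T>1$ we prove only the existence of the weights. Finally, we do not know whether linear regression with its original labels admits a perfect rule of size $O(\Lambda)$ when $T>1$. Theorem 5 gives only approximate equality in that case.

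## Appendix A: Proofs for Sections 4.2 and 4.3

### A.1 Proof of Lemma 3

**The simulation has the correct law.** Let $\mathcal F_t$ be generated by the batch schedule and $\xi_0,\dots,\xi_{t-1}$. We do not include the reflection decisions in $\mathcal F_t$. Both $\hat w_t$ and all the $c_{i,t}$ are $\mathcal F_t$-measurable.

We claim that, at the start of step $t$, the conditional law of $N$ given $\mathcal F_t$ is $\mathcal N(0,V_tI)$. This holds for $t=0$.

Given $\mathcal F_t$, the vectors $c_{i,t}x_i$ are constants. By Lemma 1, each application during step $t$ preserves the conditional law of $N$.

The algorithm then draws $\xi_t$ from the conditional law of one Gaussian summand given the sum. Hence, given $\mathcal F_t$, the vectors $\xi_t$ and $N-\xi_t$ are independent, with laws $\mathcal N(0,s_t^2I)$ and $\mathcal N(0,V_{t+1}I)$. This proves the claim for $t+1$.

It also shows that $\hat\eta_t\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathcal F_t$. So the schedule and $(\hat w_t)$ have the joint law of the original run.

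**Its endpoint is sparse.** An application of Lemma 1 changes $N$ by $(J-1)c_{i,t}x_i$. Since $V_T=0$, the final value of $N$ is zero. Adding all the changes gives

$$0=-\gamma\sum_t\rho_t\eta_t+\sum_i\alpha_ix_i-\sum_{i,t}c_{i,t}x_i-\sum_t\xi_t .$$

Unrolling (1), we obtain

$$\hat w_T=r^Tw_0+\sum_{i,t}c_{i,t}x_i+\sum_t\xi_t=w^\varnothing+\sum_{i\in S}\alpha_ix_i.$$

A point belongs to $S$ only if it causes a reflection. Given $\mathcal F_t$, point $i$ does so at step $t$ with probability at most $\|c_{i,t}x_i\|/\sqrt{2\pi V_t}$. Taking expectations and summing over $t$ gives (3). ∎

### A.2 Proof of Lemma 4

There is nothing to prove if $S$ is empty.

**(a)** If $T=1$, take $u_i=J_iq_{i,0}$, where $J_i$ is the value of $J$ for point $i$.

Now suppose the loss is monotone. Each $\varphi_i$ has constant sign. Since $J\ge0$, the coefficient $\alpha_i$ has the sign of $-\varphi_i$ for every $i\in S$.

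Let $\mathcal P$ be the compact convex set of arrays $f=(f_{i,t})_{i\in S,\,t<T}$ with $f_{i,t}\ge0$ and $\sum_tf_{i,t}=1$ for each $i$. For $f\in\mathcal P$, define a path by $w_0^f=w_0$ and

$$w^f_{t+1}=rw^f_t+\sum_{i\in S}\frac{\alpha_if_{i,t}}{\rho_t}x_i-\gamma\eta_t. \tag{4}$$

Every such path ends at $w^\varnothing+\sum_i\alpha_ix_i$. Put

$$R_{i,t}(f)=-\gamma\rho_t\varphi_i(\langle x_i,w_t^f\rangle),\qquad R_i(f)=\sum_tR_{i,t}(f).$$

All these numbers are nonzero and have the sign of $\alpha_i$. So $f\mapsto(R_{i,t}(f)/R_i(f))$ is a continuous map of $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point. We take the lexicographically least one, which makes the choice measurable.

At this fixed point, set $u_i=\alpha_i/R_i(f)>0$. Then

$$\frac{\alpha_if_{i,t}}{\rho_t}=-\gamma u_i\varphi_i(\langle x_i,w^f_t\rangle),$$

so (4) is precisely the retained run (2).

**(b)** Let $U=\operatorname{span}\{x_i:i\in S\}$ and $H=|S|^{-1}\sum_{i\in S}x_ix_i^\top$. For $v\in U$, assign the labels $\langle x_i,v\rangle$. The retained run then ends at $w^\circ+Qv$, where $w^\circ$ is its endpoint for $v=0$ and

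$$Q=\gamma\sum_{k=0}^{T-1}(rI-\gamma H)^kH.$$

All gradients lie in $U$, so $w^\circ-w^\varnothing\in U$.

On $U$, each eigenvalue $h$ of $H$ lies in $(0,1/\gamma]$, and hence $|r-\gamma h|<1$. The corresponding eigenvalue of $Q$ is

$$\gamma h\,\frac{1-(r-\gamma h)^T}{1-r+\gamma h}>0.$$

Thus $Q$ is invertible on $U$, and we can solve $Qv=w^\varnothing+\sum_i\alpha_ix_i-w^\circ$. ∎

### A.3 Proof of Theorem 2

Take $n=TB$, $x_i=e_i$ and $w_0=0$. Use disjoint batches $B_0,\dots,B_{T-1}$ of size $B$.

For $i\in B_t$, the coordinate $Y=w_{t,i}$ contains only noise. It is a centered Gaussian whose law does not depend on $B$, and it is zero if $t=0$. Set $\varphi_i=-\psi_t$, where

$$\psi_t(y)=\frac{G\,e^{-Ky^2}}{\mathbb E\,e^{-KY^2}}.$$

This loss is monotone and satisfies Assumption 3 with equality. For an independent $N\sim\mathcal N(0,V_t)$,

$$w^\varnothing_i=r^{T-t}Y+N,\qquad w_{T,i}=w_i^\varnothing+\frac{\gamma\rho_t\psi_t(Y)}B.$$

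If $i\notin S$, then $w^S_{T,i}=w^\varnothing_i$. A perfect rule must therefore satisfy

$$\Pr[i\in S]\ge\Pr[w_{T,i}>0]-\Pr[w_i^\varnothing>0].$$

Sum this over $i\in B_t$, condition on $Y$, and let $B\to\infty$. By bounded convergence, the sum of the right sides tends to

$$\frac{\gamma\rho_t}{\sqrt{V_t}}\,\mathbb E\Big[\psi_t(Y)\,\Phi'\Big(\frac{r^{T-t}Y}{\sqrt{V_t}}\Big)\Big].$$

As $K\to\infty$, the law of $Y$ tilted by $\psi_t/G$ concentrates at zero. The last expression then tends to $\gamma\rho_tG/\sqrt{2\pi V_t}$. Its sum over $t$ is $\kappa G/(\sqrt{2\pi}\sigma)$. Choose $K$ and then $B$ sufficiently large. ∎

### A.4 Proof of Theorem 3

The coordinates of $w^\varnothing$ are independent $\mathcal N(0,s^2)$ variables, with $s=\gamma\sigma\sqrt T$. Every retained run agrees with $w^\varnothing$ at time $T$ in all coordinates outside $S$.

All points share one 1-Lipschitz function $\varphi$, and $\varphi(0)<0$. Induction on $t$ gives

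$$|w_{t,i}|\le C_{\gamma,T}\big(1/n+\max_k|\eta_{k,i}|\big).$$

Therefore $G\to|\varphi(0)|$. Since $\sigma\sqrt{\log n}\to0$, we also have $\max_{i,t}|w_{t,i}|\to0$ in probability. Hence there is a deterministic $\theta=(1-o(1))\Lambda/n$ such that, with probability $1-o(1)$,

$$w_{T,i}\ge w_i^\varnothing+\theta s\quad\text{for all }i. \tag{5}$$

The assumptions on $n$ give $\theta\to0$ and $\sqrt n=o(\Lambda)$.

**(a)** By (5) and binomial concentration, $w_T$ has at least $n/2+(1-o(1))\Lambda/\sqrt{2\pi}$ positive coordinates with probability $1-o(1)$. So does $w_T^S$ with probability at least $1-\varepsilon-o(1)$.

But $w^\varnothing$ has $n/2+o(\Lambda)$ positive coordinates with probability $1-o(1)$, and it differs from $w^S_T$ in at most $|S|$ coordinates. The bound follows.

**(b)** Sum the $k\ge n/2$ coordinates outside $S$. For the retained run, this sum has law $\mathcal N(0,ks^2)$. By (5), the original run increases it by at least $\theta\sqrt k$ standard deviations with probability $1-o(1)$. Since $\theta\sqrt k\to\infty$, the advantage tends to one.

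**(c)** Independence gives

$$\Pr[w^S_{T,i}<-x]\ge\Pr[i\notin S]\,\Pr[w_i^\varnothing<-x].$$

For the logistic loss, $w_{T,i}\ge w_i^\varnothing+\gamma/(2n)$. For the squared loss, $w_{T,i}$ is Gaussian with positive mean and variance at most $s^2$. In both cases,

$$\frac{\Pr[w_{T,i}<-x]}{\Pr[w_i^\varnothing<-x]}\longrightarrow0\qquad\text{as }x\to\infty.$$

Equality of the laws forces $\Pr[i\notin S]=0$. ∎

## Appendix B: Proofs for Section 4.4

### B.1 Proof of Theorem 4

The upper bound follows by applying the next lemma to $g_i=\nabla\ell_i(w_0)$. Write $\bar g_S$ for the mean of the $g_i$ over $S$.

**Lemma 5** (Exact halving). *Let $n=2^km$, $\|g_i\|\le M$ and $\zeta\sim\mathcal N(0,s^2I)$. Suppose $A=m^2s^2/(2M^2)\ge2$. One can choose a nonempty $S$ from $\zeta$ and private coins so that*

$$\zeta+\bar g_S-\bar g_{[n]}\sim\mathcal N(0,s^2I),\qquad\Pr[|S|\ne m]\le2me^{-A}.$$

*Proof.* By conditional sampling, split $\zeta$ into independent Gaussians $\zeta_0,\dots,\zeta_k$. Give $\zeta_l$ variance $s^22^{-l}$ for $l\ge1$, and give $\zeta_0$ the remaining variance. We process the levels $l=k,\dots,1$.

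At level $l$, pair the current $2^lm$ points. For the $j$th pair $(g,g')$, put $v_j=(g-g')/(2^lm)$. Keeping one point from each pair changes the mean by $\sum_j\epsilon_jv_j$, where the signs $\epsilon_j$ record the choices.

Apply Lemma 2 to the component of $\zeta_l$ along $v_j$, measured in units of $v_j$. Its variance is $s^22^{-l}/\|v_j\|^2\ge2^{l-1}A$. This gives a kernel with steps $0,\pm v_j$ that preserves the law of $\zeta_l$. The kernel is reversible, because on each coset of $\mathbb Zv_j$ it is a nearest-neighbor chain with a stationary probability distribution.

Let $K_j$ be the part of this kernel with steps $\pm v_j$. It is a self-adjoint sub-Markov kernel. If $v_j=0$, let $K_j$ be the identity and choose either sign.

With $p$ pairs, run the kernels in forward or reverse order according to a fair coin. If no zero step occurs, keep the selected half. Otherwise cancel all moves at this level, keep the current set, and stop. The successful transitions have kernel

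$$\tfrac12(K_1\cdots K_p+K_p\cdots K_1),$$

which is self-adjoint. Assigning its missing mass to staying put gives a reversible Markov kernel.

Consequently, given all earlier levels, $\zeta_l$ plus the change in mean has the same law as $\zeta_l$. This is also true at levels after a stop, where nothing changes. Summing over levels proves the distributional identity.

The probability of a stop is at most

$$\sum_{l\ge1}2^{l-1}m\,e^{-2^{l-1}A}\le\frac{me^{-A}}{(1-e^{-A})^2}\le2me^{-A}.\qquad∎$$

The lower bound amplifies the parity obstruction noted by Liu, Sah and Sawhney. Take $d=2m$ and $w_0=0$, and repeat each point $(e_j,G)$ exactly $n/(2m)$ times. Define

$$Z(w)=\sum_{j=1}^{2m}\cos\Big(\frac{2\pi m\,w_j}{\gamma G}-\pi\Big).$$

For the original run, $Z(w_1)=\sum_j\cos(2\pi m\eta_{0,j}/G)$. Its terms are independent, with mean $a=e^{-2\pi^2m^2/\Lambda^2}$. Hoeffding's inequality gives $\Pr[Z(w_1)\le0]\le e^{-ma^2}$.

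If $|S|=m$, each coordinate of the retained mean gradient is an integer multiple of $G/m$. Therefore $Z(w_1^S)=-Z(w_1)$, and at least one of these two values is nonpositive. Under a perfect rule they have the same law, so $\Pr[|S|=m]\le2e^{-ma^2}$. ∎

### B.2 Proof of Theorem 5

We use a small part of the noise to absorb the expected gradients exactly. The remaining noise hides their fluctuations.

**Gradients as functions of the noise.** For $\omega\in\mathbb R^{dT}$, let $w_t(\omega)$ be the original run with noise $\sigma\omega$. Put

$$F_i(\omega)=\sigma^{-1}\big(\nabla\ell_i(w_t(\omega))\big)_{t<T}.$$

Block $t$ depends only on $\omega_0,\dots,\omega_{t-1}$.

The Jacobian of one update has operator norm at most $1$ in the convex case, and at most $1+\gamma\beta$ in general. Each of the $T^2$ blocks of $\nabla F_i$ therefore has Frobenius norm at most $\tau/T$. Hence $\|\nabla F_i\|_F\le\tau$.

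Let $\bar F_i$ be the mean of $F_i$ under the standard Gaussian measure, and let $h_i=F_i-\bar F_i$. Then $\|\bar F_i\|\le\Lambda$. The Gaussian Poincaré inequality gives $\|h_i\|_{L^2}\le\tau$. Let $\mathcal H$ be the finite-dimensional span of the $h_i$ in $L^2$.

**The rule.** Set $s=2\Lambda\sqrt L/m\le1/2$. Split

$$\eta/\sigma=sa+\sqrt{1-s^2}\,c,$$

where $a$ and $c$ are independent standard Gaussians. Draw an independent standard Gaussian $b$ in $\mathcal H$.

Apply Lemma 5 to $g_i=(\bar F_i,\Lambda h_i/\tau)$ and $\zeta=s(a,b)$. Here $M=\sqrt2\Lambda$ and $A=L$. If the resulting set does not have size $m$, replace it by any $m$ points. This has probability at most $1/n$, so it suffices to analyze the set before replacement.

Put $\delta_i=\mathbf 1\{i\in S\}/|S|-1/n$, so that $\sum_i|\delta_i|\le2$. Let $\Delta=\sum_i\delta_ih_i$. By Lemma 5,

$$a'=a+\frac1s\sum_i\delta_i\bar F_i,\qquad b'=b+\frac{\Lambda}{\tau s}\Delta$$

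are standard Gaussians. Moreover, $c$ is independent of $(S,a',b')$.

**Comparison of trajectories.** The retained trajectory equals $(w_t(\omega))_t$, where $\omega$ is determined block by block by

$$\omega=\frac\eta\sigma+\sum_i\delta_iF_i(\omega)=sa'+\sqrt{1-s^2}\,c+\Delta(\omega).$$

The vector $\omega^\circ=sa'+\sqrt{1-s^2}\,c$ is standard Gaussian, so it generates the original trajectory law.

Condition on $(S,a')$. Given the same earlier blocks, the next blocks of $\omega^\circ$ and $\omega$ are Gaussian with covariance $(1-s^2)I$. Their means differ by the corresponding block of $\Delta$. The chain rule for relative entropy, followed by Pinsker's inequality, bounds the advantage by

$$\Big(\frac{\mathbb E\|\Delta(\omega^\circ)\|^2}{4(1-s^2)}\Big)^{1/2}\le\frac{\|\Delta(c)\|_{L^2}+\|\Delta(\omega^\circ)-\Delta(c)\|_{L^2}}{\sqrt3}. \tag{6}$$

**The first term.** Since $c$ is independent of $S$, we have $\mathbb E\|\Delta(c)\|^2=\mathbb E\|\Delta\|_{\mathcal H}^2$. Also,

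$$\|\Delta\|_{\mathcal H}^2=\frac{\tau s}{\Lambda}\sum_i\delta_i\langle h_i,b'-b\rangle\le\frac{2\tau s}\Lambda\Big(\max_i|\langle h_i,b'\rangle|+\max_i|\langle h_i,b\rangle|\Big).$$

Each maximum has expectation at most $\tau\sqrt L$. Thus $\|\Delta(c)\|_{L^2}\le\tau\sqrt{8L/m}$.

**The second term.** We use the Maurey–Pisier rotation (Pisier, 1986). Let $\omega_\theta=c\cos\theta+a'\sin\theta$ for $0\le\theta\le\arcsin s$. This path joins $c$ to $\omega^\circ$. At each $\theta$, its velocity $\dot\omega_\theta$ is a standard Gaussian independent of $\omega_\theta$.

For a standard Gaussian $g$ and a matrix $B$ with $\|B\|_F\le\tau$, we have $\mathbb Ee^{\|Bg\|^2/(4\tau^2)}\le\sqrt2$. Hence

$$\mathbb E\max_i\|\nabla F_i(\omega_\theta)\dot\omega_\theta\|^2\le4\tau^2\ln(\sqrt2n)\le2\tau^2L.$$

Integrating along the path, with $\sum_i|\delta_i|\le2$ and $\arcsin s\le2s$, gives

$$\|\Delta(\omega^\circ)-\Delta(c)\|_{L^2}\le4s\tau\sqrt{2L}=\frac{8\sqrt2\,\tau\Lambda L}m.$$

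Substituting both estimates into (6) and adding $1/n$ proves the theorem. ∎
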